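# Sharp Learning Curves for Laplacian Regularisation on Every Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Laplacian regularisation, and its limit harmonic interpolation, when the vertices of a graph are labelled independently at random. We determine the expected error covariance on every weighted graph and at every regularisation strength. The random labels act as a deterministic ridge penalty, which is explicit in terms of the effective resistance within which a label is expected. Rare unlabelled regions add exponentially discounted terms of the same form. Our upper and lower bounds hold in the positive semidefinite order and match up to universal constant factors in the error and in the label rate. They involve no spectral gap and no logarithm of the graph size. We deduce a necessary and sufficient condition for consistency from noiseless labels on arbitrary graphs, together with risk bounds for fixed targets and noisy labels. These bounds answer a question of Tyagi about the path graph in his sparse random measurement model.

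## 1 Introduction

In semi-supervised learning, a learner holds many data points but sees the responses of only a few. A standard way to use the unlabelled points is to join similar ones in a graph and to fit a function that varies slowly along the edges. Penalising the squared differences gives Laplacian regularisation [1, 14]. Requiring an exact fit gives harmonic interpolation, also called label propagation [19]. Both reduce to one sparse linear system, and both compute a posterior mean under a Gaussian field on the graph.

When labels are scarce, these methods can return an almost constant function with a spike at each label [10]. This raises a basic question: on a given graph, how does the error depend on the number of labels?

The question is best understood for random geometric graphs. There, Calder, Slepčev and Thorpe [2] show that the critical label rate is the square of the connection radius, with error bounds that carry logarithmic factors. For arbitrary graphs, the guarantees we know of are upper bounds. They depend on the spectral gap [1, 17], on the trace of the kernel [6], or, in the online model, on covers in the resistance metric [5]. Self-consistent equations from statistical physics predict Gaussian process learning curves [9, 15, 18], but they come without proofs.

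Dependence on the spectral gap is costly on poorly connected graphs. Tyagi [17] obtains consistency from sparse measurements on complete and star graphs. He observes that his bound becomes uninformative on the path, and leaves that case open [17, Remarks 1 and 2].

### 1.1 Contributions

We show that the behaviour of the estimator is governed by the growth of balls in the effective resistance metric, where the volume of a ball is the number of labels it expects.

- **Matching Bounds on Every Graph.** We bound the expected error covariance above and below by the same explicit expression, up to universal constants (Theorem 2). Edge weights are arbitrary, and labelling probabilities may vary across vertices.
- **Exact Condition for Consistency.** With noiseless labels, we characterise when the estimator is uniformly consistent over its own smoothness class (Theorem 4).
- **Risk Bounds without a Spectral Gap.** We bound the squared error for each fixed target, including when noisy labels are interpolated (Theorems 1 and 3). This settles the path graph in the sparse measurement model of [17].

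Section 2 defines the estimator and the resistance radii. Section 3 states the theorems, and Section 4 outlines the argument. Section 5 works through examples and Section 6 concludes. Complete proofs are in the appendices.

## 2 Setup

Section 2.1 describes the estimator and its error covariance. Section 2.2 defines the deterministic matrices to which we compare it.

### 2.1 Laplacian Regularisation

Let $V$ be a set of $n\ge2$ vertices, joined into a connected graph by symmetric weights $w_{xy}\ge0$. The Laplacian $L$ is the symmetric matrix with
$$f^\top Lf=\mathcal E(f):=\sum_{\{x,y\}}w_{xy}(f_x-f_y)^2 .$$
The target $f\in\mathbb R^V$ is observed as follows.

**Assumption 1.** The indicators $\varepsilon_x\sim\mathrm{Bernoulli}(p_x)$ are independent, with $p_x\le1/2$. For each $x$ in $S=\{x:\varepsilon_x=1\}$ we observe $Y_x=f_x+\xi_x$. The noise variables are centred, have variance at most $\sigma^2$, and are independent of each other and of $S$.

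This assumption is in force throughout. We write $p(U)=\sum_{x\in U}p_x$, and $N=p(V)$ for the expected number of labels.

A *potential* is a non-negative vector on $V$. Inside a matrix expression it stands for the corresponding diagonal matrix. Given a potential $\kappa$ and a parameter $\gamma>0$, set $L_\kappa=L+\kappa$ and
$$\widehat f=\arg\min_h\Big\{\frac1\gamma\sum_{x\in S}(h_x-Y_x)^2+h^\top L_\kappa h\Big\}.$$
We take $\widehat f=0$ if $S$ is empty. With $A=\mathrm{diag}(\varepsilon)/\gamma$, and provided $\kappa\neq0$ or $S\ne\emptyset$,
$$\widehat f-f=G\,(A\xi-L_\kappa f),\qquad G:=(L_\kappa+A)^{-1}. \tag{1}$$
For $\gamma=0$, both $\widehat f$ and $G$ are defined as limits. Harmonic interpolation is the case $\gamma=0$, $\kappa=0$.

The random matrix $G$ measures the error in three exact senses.

1. If $f\sim\mathcal N(0,L_\kappa^{-1})$ and the noise is Gaussian with variance $\gamma$, then $G$ is the posterior covariance. Thus $\sum_x\nu_x\mathbf EG_{xx}$ is the Bayes learning curve for the test distribution $\nu$.
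2. If the noise has variance $\gamma$, then given $S$, the worst mean squared error of $b^\top\widehat f$ over $\{f:f^\top L_\kappa f\le1\}$ equals $b^\top Gb$.
3. If $\gamma=\sigma=0$, then every target satisfies $(\widehat f-f)^\top L_\kappa(\widehat f-f)=(L_\kappa f)^\top G(L_\kappa f)$.

### 2.2 Resistance Radii

Let $R(x,y)=(e_x-e_y)^\top L^\dagger(e_x-e_y)$ be the effective resistance. For an integer $s\ge1$, let $r_s(x)$ be the radius within which $x$ expects $s$ labels:
$$r_s(x)=\min\big\{r:\ p(\{y:R(x,y)\le r\})\ge s\big\}.$$
This radius is positive, and we set it to $\infty$ when $s>N$. Define
$$q_s(x)=\frac{p_x}{\gamma+r_s(x)},\qquad \bar G_s=(L_\kappa+q_s)^{-1}.$$
Replacing $A$ by its mean would give the potential $p_x/\gamma$. The term $r_s(x)$ limits the influence of a label as $\gamma\to0$.

**Notation.** The letters $c,C$ denote positive universal constants, and $\lesssim,\gtrsim,\asymp$ hide such constants. The symbol $\preceq$ is the positive semidefinite order. We write $\|f\|_u^2=\sum_xu_xf_x^2$, and $\|f\|$ for the Euclidean norm. For test weights $\nu_x>0$, we let $\|M\|_{\rm op}$ and $\|M\|_{\rm HS}$ be the spectral and Frobenius norms of $\nu^{1/2}M\nu^{1/2}$.

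## 3 Main Results

Section 3.1 treats unweighted graphs with a uniform label rate. Section 3.2 treats the general case.

### 3.1 Basic Result

Let $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$ be the eigenvalues of $L$.

**Theorem 1 (Basic Case).** *Let the graph be unweighted with maximum degree $d_{\max}$. Let $\kappa=0$, $\gamma\ge0$ and $p_x=p\ge1/n$. Put $\rho=\max\{1,\max_xr_1(x)\}$ and $a=p/(\gamma+\rho)$. For every $f$,*
$$\mathbf E\big[\|\widehat f-f\|^2\,\mathbf 1_{S\neq\emptyset}\big]\lesssim\underbrace{\frac{\mathcal E(f)}{a}}_{\text{Bias}}+\underbrace{\frac{\sigma^2p}{(\gamma+1/d_{\max})^2}\sum_{k=1}^n\frac1{(\lambda_k+a)^2}}_{\text{Variance}} .$$
*Conversely, put $a'=p/(\gamma+\min_xr_1(x))$. If $f$ is a unit eigenvector with eigenvalue $\lambda_k$, then*
$$\mathbf E\|\widehat f-f\|\gtrsim\frac{\lambda_k}{\lambda_k+a'} .$$

When $a\asymp a'$, the estimator therefore has a cut-off frequency of order $a$. Eigenvectors well below it have small bias, and eigenvectors above it are not recovered. Every connected unweighted graph has $\rho\le1/p$, because resistance is at most graph distance.

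### 3.2 Refined Result

The next theorem is our main result.

**Theorem 2 (Learning Curve).** *For every connected weighted graph, every $\gamma\ge0$ and every potential $\kappa\ne0$,*
$$\sum_{s\ge1}e^{-Cs}\,\bar G_s\ \preceq\ \mathbf E\,G\ \preceq\ C\sum_{s\ge1}e^{-cs}\,\bar G_s .$$

Multiplying all the $p_x$ by $K$ turns $r_s$ into $r_{s/K}$. The difference between the two exponents thus amounts to a constant factor in the label rate. Since the bounds hold in the semidefinite order, they determine the expectations of all three errors in Section 2.1, for every test distribution, linear functional and target.

The term $\bar G_s$ accounts for regions that expect about $s$ labels and receive none. Remark 1 explains why these terms are needed.

The squared error for a fixed target is quadratic in $G$ and needs a separate bound.

**Theorem 3 (Fixed Target).** *In the setting of Theorem 2, let*
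$$\omega=\max_x\frac{p_x}{\nu_x\,(\gamma+1/(L_\kappa)_{xx})^2}.$$
*For every $f$,*
$$\mathbf E\|\widehat f-f\|_\nu^2\le C\sum_{s\ge1}e^{-cs}\Big(\|\bar G_s\|_{\rm op}\,f^\top L_\kappa f+\sigma^2\omega\,\|\bar G_s\|_{\rm HS}^2\Big).$$

We do not claim that Theorem 3 is tight for each target. It is, however, sharp enough to locate the threshold for consistency on every graph. Define
$$\Lambda_s=\min_{h\ne0}\frac{\mathcal E(h)+\|h\|^2_{q_s}}{\|h\|_\nu^2}.$$

**Theorem 4 (Consistency Threshold).** *Let $\sigma=0$, $\gamma\ge0$ and $\kappa=\lambda\nu$ with $\lambda>0$. Let $\mathcal B$ be the supremum of $\mathbf E\|\widehat f-f\|_\nu^2$ over the ball $\|f\|_\nu^2+\mathcal E(f)/\lambda\le1$. Then*
$$\max_{s\ge1}e^{-Cs}\Big(\frac{\lambda}{\lambda+\Lambda_s}\Big)^2\le\mathcal B\le C\sum_{s\ge1}e^{-cs}\frac{\lambda}{\lambda+\Lambda_s}.$$
*Along any sequence of graphs and parameters, $\mathcal B\to0$ if and only if $\Lambda_s/\lambda\to\infty$ for every fixed $s$.*

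## 4 Error Decomposition and Proof Sketch

Section 4.1 splits $G$ into short and long random walk paths. Section 4.2 discusses the long paths, and Section 4.3 the lower bound.

### 4.1 Error Decomposition

The matrix $G$ is the Green function of a random walk killed at the labels. We place marks along this walk at a deterministic rate $v$. The rate is chosen so that, from every starting point, the vertices examined before the first mark carry $s$ labels on average. With $K=(G^{-1}+v)^{-1}$ and $T=Kv$,
$$G=\underbrace{\sum_{k<m}T^kK}_{\text{Short Paths}}+\underbrace{T^mG}_{\text{Long Paths}} .$$
The short paths are dominated by $m(L_\kappa+v)^{-1}$. A split into short and long paths also appears in the analysis of distributed gradient descent [13], where it is made at the mixing time. Here it depends on how many labels a path should have met, so mixing plays no role.

### 4.2 Long Paths

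A walk survives $m\asymp s$ marks with probability $e^{-cs}$. This alone does not give a semidefinite bound, because $b^\top T^mGb$ involves cancellations when $b$ changes sign. For $b=Lf$, we express this quadratic form through the increments of $f$ along excursions between labels. Dropping a square leaves a sum of local non-negative terms, each carrying the survival probability. We then combine the scales $s=1,2,4,\dots$ so that the multiplicative losses have a bounded product.

### 4.3 Lower Bound

We multiply a test function by a random product that has mean one and is small at every label. Its expected energy is controlled by the same rate $v$. A random spanning tree argument then compares $v$ with the explicit potential $q_s$.

## 5 Examples

**Tori.** Consider $\mathbb Z_\ell^d$ with a uniform label rate and $N\ge1$. Constants in this example may depend on $d$. For vertices at distance $t\ge1$, the resistance is of order $t$ if $d=1$, of order $\log(1+t)$ if $d=2$, and of order $1$ if $d\ge3$ [7, Chapter 10].

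By Theorem 1, noiseless harmonic interpolation recovers all targets with $\mathcal E(f)\le\lambda_2\|f\|^2$, with vanishing relative error, exactly when $a\ell^2\to\infty$. This gives the following thresholds.

| Dimension | Cut-off $a$ | Necessary and sufficient condition |
|---|---|---|
| $1$ | $p^2$ | $N\to\infty$ |
| $2$ | $p/\log(1/p)$ | $N/\log\ell\to\infty$ |
| $\ge3$ | $p$ | $N/\ell^{d-2}\to\infty$ |

For $d\ge3$, the variance per vertex in Theorem 1 is $O(\sigma^2(1/N+\sqrt p))$. Interpolating noisy labels is therefore consistent when $\ell^{-2}\ll p\ll1$, for targets as above with $\|f\|^2=O(n)$.

**Sparse measurements on a path.** In the model of [17, Proposition 2], each vertex carries a vector $f_x\in\mathbb R^d$, and $\sum_{x\sim y}\|f_x-f_y\|^2\le Q$. With probability $\theta$, a vertex reveals one uniformly chosen coordinate with noise. The penalised estimator separates across coordinates. Each coordinate follows our model with $p=\theta/d$, which we take in $[1/n,1/2]$.

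On the path, $\lambda_{k+1}\ge4k^2/n^2$, so $\sum_k(\lambda_k+a)^{-2}\lesssim a^{-2}(1+n\sqrt a)$. If $\gamma\ge1/p$, then $a\asymp p/\gamma$. Choose $\gamma=\max\{1/p,\ p^{1/3}(d\sigma^2n/Q)^{2/3}\}$. Let $\Omega$ be the event that every coordinate is observed somewhere, which has probability at least $1-de^{-np}$. Summing Theorem 1 over coordinates gives
$$\frac1n\mathbf E\Big[\mathbf 1_\Omega\sum_x\|\widehat f_x-f_x\|^2\Big]\lesssim\frac{Q}{np^2}+\Big(\frac Qn\Big)^{1/3}\Big(\frac{d\sigma^2}p\Big)^{2/3}+\frac{d\sigma^2}{np}.$$
For fixed $d$ and $\sigma$, the estimator is consistent when $np\to\infty$ and $Q=o(np^2)$, although each vertex supplies at most one measurement.

No estimator can weaken the condition on $Q$. A ramp supported on $\lfloor1/(2p)\rfloor$ vertices with energy $Q$ has squared norm of order $Q/p^2$, and its support is unlabelled with probability at least $1/2$.

## 6 Conclusion

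Resistance radii determine the learning curve of Laplacian regularisation on every graph, and they decide when it is consistent. The constants in our proofs are large and have not been optimised. The argument uses the positivity of Green functions. It does not cover higher powers of the Laplacian, or the general measurement matrices and pairwise comparisons also considered in [17].

## A Remarks

**Remark 1 (Higher Scales).** A tightly connected cluster that expects $s$ labels receives none with probability $e^{-\Theta(s)}$. If it is attached to the rest of the graph through a large enough resistance and $\kappa$ is small, this event dominates $\mathbf EG$ on the cluster. The matrix $\bar G_1$ stays bounded there, so it cannot replace the sum in Theorem 2.

**Remark 2 (Previous Literature).** In Euclidean space, it is classical that small random obstacles act as an effective potential, and that rare clearings control the tails [11, 12]. Theorem 2 is a non-asymptotic statement of this kind for arbitrary networks.

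At $s=1$, equation (5) below has the form of the mean-field equations in [9, 15]. A related reweighting of leverage scores appears in [3]. Combining such reweightings with matrix Chernoff bounds [16] costs a factor $\log n$ in the label rate. We avoid this factor by working in expectation.

## B Analysis Setup

We assume $\gamma>0$ in all proofs. The case $\gamma=0$ follows by taking limits, since there are finitely many label sets and the constants do not depend on $\gamma$.

### B.1 Standard Facts

Let $(X_t)$ be the continuous-time walk that jumps from $x$ to $y$ at rate $w_{xy}$. Facts (F1)–(F4) are standard in the theory of electrical networks [8].

- **(F1)** For a potential $u\ne0$, the entry $(L+u)^{-1}_{xy}$ is the expected time spent at $y$ by the walk started at $x$ and killed at rate $u(X_t)$. It is non-negative, non-increasing in $u$, and at most $(L+u)^{-1}_{yy}$. The matrix $(L+u)^{-1}u$ is stochastic and reversible with respect to $u$.
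- **(F2)** $R$ is a metric, and $(e_x-e_y)^\top(L+u)^{-1}(e_x-e_y)\le R(x,y)$.
- **(F3)** Eliminating vertices by a Schur complement gives a network on the remaining vertices with the same effective resistances. The energy of a function in this network is the least energy of an extension.
- **(F4)** (Kirchhoff.) The weighted random spanning tree contains an edge with probability equal to its conductance times its effective resistance.
- **(F5)** (Harris [4].) An increasing and a decreasing function of independent bits have non-positive covariance.

For a potential $u\ne0$ we have
$$\sum_{x,y}u_x(L+u)^{-1}_{xy}u_y(f_x-f_y)^2=2\min_h\{\mathcal E(h)+\|f-h\|_u^2\}\le2\mathcal E(f). \tag{2}$$
Indeed, both sides of the equality are $2f^\top(u-u(L+u)^{-1}u)f$.

Let $H\succ0$ and let $v$ be a potential. Put $G'=H^{-1}$, $K=(H+v)^{-1}$, $T=Kv$ and $B=G'^{1/2}vG'^{1/2}$. For $\eta\ge0$,
$$(H+\eta v)^{-1}=G'^{1/2}(I+\eta B)^{-1}G'^{1/2},\qquad T=G'^{1/2}B(I+B)^{-1}G'^{-1/2}. \tag{3}$$
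Hence $T$ has spectral radius less than one, and
$$G'=\sum_{k<m}T^kK+T^mG',\qquad 0\preceq T^kK\preceq K,\qquad 0\preceq T^mG'\preceq G'. \tag{4}$$

### B.2 Balanced Potentials

**Lemma 1 (Existence).** *For each integer $1\le s<N$ there is a potential $v=v_s\neq0$ such that, with $g=(L+v)^{-1}$,*
$$v_x=\frac{p_x}{s(\gamma+g_{xx})}\qquad\text{for all }x. \tag{5}$$

*Proof.* The right side defines a bounded, continuous, increasing map $F$ on non-zero potentials. As $t\downarrow0$, we have $t(L+tp)^{-1}_{xx}\to1/N$, so $F(tp)/t\to(N/s)p$. Thus $F(tp)\ge tp$ for some $t>0$. The iterates of $F$ from $tp$ increase to a fixed point. ∎

Fix such a $v$, and put $\psi_z(x)=g_{xz}/(\gamma+g_{zz})\in[0,1]$. By (5) and (F1),
$$p_z\psi_z(x)=s\,g_{xz}v_z,\qquad\sum_zp_z\psi_z(x)=s. \tag{6}$$
The Sherman–Morrison formula gives $\psi_z(x)=\gamma^{-1}(L+v+e_ze_z^\top/\gamma)^{-1}_{xz}$.

For a deterministic potential $\kappa'$, we now write $K=(L+\kappa'+A+v)^{-1}$ and $T=Kv$. By (F1),
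$$\varepsilon_zK_{xz}/\gamma\le\varepsilon_z\psi_z(x). \tag{7}$$

**Lemma 2 (Survival).** *If $v$ satisfies (5), then $\mathbf E\,(T^\ell\mathbf 1)(x)\le2e^{-s/2}$ for all $x$ and all $\ell\ge6s$.*

*Proof.* Along the walk, generate *marks* at rate $v(X_t)$ and *probes* at rate $1/\gamma$. Kill the walk at rate $\kappa'(X_t)$, and also when it probes a labelled vertex. Then $(T^\ell\mathbf 1)(x)$ is the probability of seeing $\ell$ marks before being killed.

Consider the walk without killing, which is independent of the labels. Let $U$ be the set of vertices probed before the first mark. By (F1), $\mathbf P_x(z\in U)=\psi_z(x)$, so $\mathbf E_x\,p(U)=s$. For $z\ne z'$, the strong Markov property gives
$$\mathbf P_x(z,z'\in U)\le\psi_z(x)\psi_{z'}(z)+\psi_{z'}(x)\psi_z(z').$$
Therefore $\mathbf E_x\,p(U)^2\le s+2s^2\le3s^2$. By the Paley–Zygmund inequality, $p(U)\ge s/2$ with probability at least $1/12$, from every starting point.

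The probability that this fails in each of the first $\ell$ intervals between marks is at most $(11/12)^\ell\le e^{-s/2}$. If it succeeds in some interval, the vertices probed there are all unlabelled with probability at most $e^{-s/2}$. ∎

### B.3 Comparison with the Explicit Potentials

**Lemma 3 (Comparison).** *If $s<N$, then $q_{6s}\le5s\,v_s$. If $32s<N$, then $v_{32s}\preceq48(L+q_s)$.*

*Proof.* For the first claim, let $g=(L+v_s)^{-1}$. Suppose that both $\gamma$ and $r_{6s}(x)$ are at most $g_{xx}/4$, and let $R(x,z)\le r_{6s}(x)$. By (F2) and Cauchy–Schwarz in the inner product $g$, we have $g_{xz}\ge g_{xx}/2$ and $g_{zz}\le9g_{xx}/4$. So $\psi_z(x)\ge1/5$ on a set of $p$-mass at least $6s$, which contradicts (6). Hence $\gamma+g_{xx}\le5(\gamma+r_{6s}(x))$, which is the claim.

For the second claim, let $v=v_{32s}$ and $g=(L+v)^{-1}$. Draw an auxiliary label set $S'$ with probabilities $p'_x=p_x/(4s)$. Then $v$ satisfies (5) with $(p',8)$ in place of $(p,s)$. Let
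$$G^{(x)}=(L+\gamma^{-1}\mathbf 1_{S'\setminus\{x\}})^{-1},$$
with infinite entries if $S'\setminus\{x\}$ is empty. Call $x$ *isolated* if $R(x,y)\ge r_s(x)$ for all $y\in S'\setminus\{x\}$.

*Step 1: a likely event.* The open ball of radius $r_s(x)$ has $p'$-mass below $1/4$. So $x$ is isolated with probability at least $3/4$.

Form $T$ from the labels $S'\setminus\{x\}$, with $\kappa'=0$. Lemma 2, conditioned on $x\notin S'$, gives $\mathbf E(T^{48}\mathbf 1)(x)\le\frac87\cdot2e^{-4}$. Thus $(T^{48}\mathbf 1)(x)\le1/2$ with probability at least $3/4$. On this event $S'\setminus\{x\}$ is non-empty, and (4) and (F1) give
$$G^{(x)}_{xx}\le48g_{xx}+(T^{48}\mathbf 1)(x)\,G^{(x)}_{xx}.$$
With probability at least $1/2$, therefore, $x$ is isolated and $G^{(x)}_{xx}\le96g_{xx}$. This event is independent of whether $x\in S'$.

*Step 2: a spanning tree inequality.* Attach a pendant vertex to each $x\in S'$ through a resistance $\gamma$, and eliminate all the original vertices. By (F3), this gives a network indexed by $S'$, with conductances $c_{xy}$ and effective resistances $R(x,y)+2\gamma$. It satisfies
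$$\sum_yc_{xy}=\frac1{\gamma+G^{(x)}_{xx}},\qquad\sum_{\{x,y\}}c_{xy}(h_x-h_y)^2\le\mathcal E(h).$$
The first identity is the effective conductance between one pendant vertex and all the others.

Root the random spanning tree of this network at any vertex. Let $\theta_{xy}$ be the probability that $y$ is the parent of $x$. Then $\sum_y\theta_{xy}\le1$, and (F4) gives $c_{xy}=(\theta_{xy}+\theta_{yx})/(R(x,y)+2\gamma)$.

Let $\mathcal I$ be the set of ordered pairs of distinct points of $S'$ with at least one isolated member. Since $r_s(x)\le r_s(y)+R(x,y)$, every $(x,y)\in\mathcal I$ has $r_s(x)\le2R(x,y)$. Using $h_x^2+h_y^2\le3h_x^2+2(h_x-h_y)^2$, we get
$$\sum_{x\in S'\text{ isolated}}\frac{h_x^2}{\gamma+G^{(x)}_{xx}}\le\sum_{(x,y)\in\mathcal I}\frac{\theta_{xy}(h_x^2+h_y^2)}{R(x,y)+2\gamma}\le6\sum_{x\in S'}\frac{h_x^2}{\gamma+r_s(x)}+2\mathcal E(h).$$
This is trivial if $|S'|\le1$.

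Now take expectations. By Step 1 and the identity $p'_x/(\gamma+g_{xx})=8v_x$, the left side has mean at least $\|h\|_v^2/24$. The right side has mean at most $2h^\top(L+q_s)h$. ∎

## C Lower Bound

**Lemma 4.** *For $s<N$ and $\kappa\ne0$, we have $\mathbf EG\succeq(51s^2e^{2s})^{-1}(L_\kappa+v_s)^{-1}$.*

*Proof.* Let $\chi_z=(\varepsilon_z-p_z)/(1-p_z)$. These variables are independent and centred, with variances $o_z\le2p_z$. Define
$$W_x=\prod_z\big(1-\chi_z\psi_z(x)\big).$$
Then $\mathbf EW_x=1$, and (6) gives $\mathbf EW_x^2=\prod_z(1+o_z\psi_z(x)^2)\le e^{2s}$. If $\varepsilon_x=1$, the factor with $z=x$ equals $\gamma/(\gamma+g_{xx})$. Hence
$$\gamma^{-1}\mathbf E[\varepsilon_xW_x^2]\le se^{2s}v_x. \tag{8}$$

Fix $x,y$. Put $\delta_z=\psi_z(x)-\psi_z(y)$ and $a_z=\psi_z(y)+t\delta_z$ for $t\in[0,1]$, so that $\sum_zo_za_z^2\le2s$. The derivative of $\prod_z(1-\chi_za_z)$ in $t$ is $-\sum_z\chi_z\delta_z\prod_{z'\ne z}(1-\chi_{z'}a_{z'})$. Expanding the square, its second moment is at most
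$$e^{2s}\Big(\sum_zo_z\delta_z^2+\Big(\sum_zo_z|\delta_z|a_z\Big)^2\Big)\le e^{2s}(1+2s)\sum_zo_z\delta_z^2 .$$
Integrating over $t$ gives
$$\mathbf E(W_x-W_y)^2\le6se^{2s}\sum_zp_z(\psi_z(x)-\psi_z(y))^2. \tag{9}$$

Let $h$ be deterministic, and read products of functions pointwise. The ground state identity, which follows by expanding each edge term, is
$$\mathcal E(h\psi_z)=\sum_{\{x,y\}}w_{xy}\psi_z(x)\psi_z(y)(h_x-h_y)^2+(h^2\psi_z)^\top L\psi_z .$$
Since $(L+v)\psi_z=e_z/(\gamma+g_{zz})$, the last term is at most $h_z^2/(\gamma+g_{zz})$. By (5) and (6), it follows that $\sum_zp_z\mathcal E(h\psi_z)\le s\,h^\top(L+v)h$.

Orient each edge arbitrarily as $(x,y)$. We have
$$h_y(\psi_z(x)-\psi_z(y))=\big(h_x\psi_z(x)-h_y\psi_z(y)\big)-\psi_z(x)(h_x-h_y),$$
and therefore
$$\sum_zp_z\sum_{(x,y)}w_{xy}h_y^2(\psi_z(x)-\psi_z(y))^2\le4s\,h^\top(L+v)h. \tag{10}$$
Write $h_xW_x-h_yW_y=(h_x-h_y)W_x+h_y(W_x-W_y)$. Then (9) and (10) give
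$$\mathbf E\,\mathcal E(hW)\le2e^{2s}\mathcal E(h)+48s^2e^{2s}h^\top(L+v)h.$$
Adding (8) and the term in $\kappa$ yields
$$\mathbf E\,(hW)^\top G^{-1}(hW)\le51s^2e^{2s}\,h^\top(L_\kappa+v)h.$$

Finally, take $h=(L_\kappa+v)^{-1}b$. By Cauchy–Schwarz,
$$(b^\top h)^2=\big(\mathbf E\,b^\top(hW)\big)^2\le\mathbf E[b^\top Gb]\cdot51s^2e^{2s}\,b^\top h .$$
Dividing by $b^\top h$ proves the lemma. ∎

## D Long Paths

**Lemma 5.** *Let $s<N$, $v=v_s$ and $m=12s+1$. Let $\kappa'\ne0$ be a deterministic potential, and put $G'=(L+\kappa'+A)^{-1}$. Then*
$$\mathbf E[T^mG']\preceq\alpha_s\,(L+\kappa')^{-1},\qquad\alpha_s:=416s^2e^{-s/2}.$$

*Proof.* The matrix $M=T^mG'$ is positive semidefinite with non-negative entries. Write an arbitrary vector as $b=Lf+\kappa'f$. Then
$$b^\top Mb\le2\Phi+2(\kappa'f)^\top M(\kappa'f),\qquad\Phi:=(Lf)^\top M(Lf).$$
Since $2f_xf_y\le f_x^2+f_y^2$ and $G'\kappa'\mathbf 1\le\mathbf 1$, Lemma 2 gives
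$$\mathbf E\,(\kappa'f)^\top M(\kappa'f)\le\sum_x\kappa'_xf_x^2\,\mathbf E(T^m\mathbf 1)(x)\le2e^{-s/2}\|f\|^2_{\kappa'}. \tag{11}$$

*Step 1: a stationary representation of $\Phi$.* Fix the labels. Put $u=\kappa'+A+v$ and $P=Ku$. Let $(Z_i)_{i\in\mathbb Z}$ be the stationary reversible chain with kernel $P$ and marginal proportional to $u$. Given the chain, let $\zeta_i$ be independent bits with means $v(Z_i)/u(Z_i)$. Write $\mathsf E$ for expectation over $(Z,\zeta)$, multiplied by $\sum_xu_x$.

Put $\Delta_i=f(Z_{i+1})-f(Z_i)$ and $\phi=KLf=f-Pf$. Let $k\ge1$. Given $Z_1,\dots,Z_k$, the variables $\Delta_0$ and $\Delta_k$ are independent, with means $\phi(Z_1)$ and $-\phi(Z_k)$. So
$$-\mathsf E[\Delta_0\Delta_k\,\zeta_1\cdots\zeta_k]=\phi^\top vT^{k-1}\phi=(Lf)^\top T^kK(Lf).$$

Partition $\mathbb Z$ into intervals by joining $i-1$ to $i$ whenever $\zeta_i=1$. Let $I$ be the interval containing $0$. Its length has exponential tails, because $T$ has spectral radius less than one. Summing the last display over $k\ge m$ gives
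$$\Phi=-\mathsf E\sum_{k\in I,\ k\ge m}\Delta_0\Delta_k .$$

*Step 2: dropping a square.* For any finite interval $I$,
$$-\sum_{\substack{i,j\in I\\ j\ge i+m}}\Delta_i\Delta_j=\frac12\sum_{\substack{i,j\in I\\|i-j|<m}}\Delta_i\Delta_j-\frac12\Big(\sum_{i\in I}\Delta_i\Big)^2\le m\sum_{i\in I}\Delta_i^2 .$$
The left side vanishes when $|I|\le m$.

If $(F_i)$ is integrable and jointly stationary with the partition, shifting each term by $-i$ gives the mass transport identity $\mathsf E[|I|^{-1}\sum_{i\in I}F_i]=\mathsf EF_0$. Applying it to both sides of the inequality yields
$$\Phi\le m\,\mathsf E\big[\Delta_0^2\,\mathbf 1_{|I|>m}\big].$$

Let $\ell=6s$, so that $m=2\ell+1$. If $|I|>m$, then either $\zeta_1\cdots\zeta_{\ell+1}=1$ or $\zeta_{-\ell}\cdots\zeta_0=1$. The time reversal $i\mapsto1-i$ exchanges these events and preserves $\Delta_0^2$. Hence
$$\Phi\le2m\sum_{x,y}u_xK_{xy}v_y\,(f_x-f_y)^2\,(T^\ell\mathbf 1)(y). \tag{12}$$

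*Step 3: averaging over the labels.* Split $u_x=u^0_x+\varepsilon_x/\gamma$, where $u^0=\kappa'+v$.

For the first part, use $v\le u^0$ and the entrywise bound $K\le(L+u^0)^{-1}$. By Lemma 2 and (2), this part of the sum in (12) has mean at most $4e^{-s/2}\mathcal E(f)$.

For the second part, note that $(T^\ell\mathbf 1)(y)$ decreases in the labels. By (7), (F5), Lemma 2 and (6),
$$\mathbf E\big[\gamma^{-1}\varepsilon_xK_{xy}(T^\ell\mathbf 1)(y)\big]\le2e^{-s/2}p_x\psi_x(y)=2se^{-s/2}v_xg_{xy}.$$
By (2), this part has mean at most $4se^{-s/2}\mathcal E(f)$.

Thus $\mathbf E\Phi\le8m(1+s)e^{-s/2}\mathcal E(f)\le208s^2e^{-s/2}\mathcal E(f)$. Together with (11), this gives
$$\mathbf E\,b^\top Mb\le\alpha_sf^\top(L+\kappa')f=\alpha_s\,b^\top(L+\kappa')^{-1}b. \qquad ∎$$

## E Final Bounds

We first set up the scales. Assume $\kappa\ne0$. Put $s_j=2^j$, $m_j=12s_j+1$ and $\eta_j=s_j^{-6}$. Let $J\ge0$ be the least integer with $s_J\ge N$. Define
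$$\kappa_J=\kappa,\qquad\kappa_j=\kappa_{j+1}+\eta_jv_{s_j}\quad(j<J),$$
$$G_j=(L+\kappa_j+A)^{-1},\qquad D_j=(L+\kappa_j)^{-1}.$$
Then $G_J=G$. Lemma 3 for $j<J$, and $q_{6s_J}=0$ for $j=J$, give
$$G_j\preceq D_j\preceq5s_j^7\,\bar G_{6s_j}. \tag{13}$$
For $j<J$, let $M_j=T^{m_j}G_{j+1}$ be the matrix of Lemma 5 with $s=s_j$ and $\kappa'=\kappa_{j+1}$. Then
$$0\preceq M_j\preceq D_{j+1},\qquad\mathbf EM_j\preceq\alpha_{s_j}D_{j+1}. \tag{14}$$

### E.1 Learning Curve (Theorem 2)

For all $\beta\ge0$,
$$1\le\frac{1+\eta m}{1+\eta\beta}+e\Big(\frac\beta{1+\beta}\Big)^m .$$
The first term suffices when $\beta\le m$, and the second when $\beta\ge m$. By (3), this gives $G_{j+1}\preceq(1+\eta_jm_j)G_j+eM_j$. Since $\sum_j\eta_jm_j\le C$,
$$G\preceq C\Big(D_0+\sum_{j<J}M_j\Big). \tag{15}$$
Take expectations and apply (13) and (14). The powers of $s_j$ are absorbed by $e^{-s_j/2}$, which proves the upper bound.

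For the lower bound, fix $s$. If $32s<N$, Lemma 3 gives $L_\kappa+v_{32s}\preceq49(L_\kappa+q_s)$, so Lemma 4 gives $\mathbf EG\succeq e^{-Cs}\bar G_s$. Otherwise, $S$ is empty with probability at least $e^{-2N}\ge e^{-64s}$, and on that event $G=L_\kappa^{-1}\succeq\bar G_s$. Averaging these bounds with weights $2^{-s}$ completes the proof. ∎

### E.2 Fixed Target (Theorem 3)

By (1), it suffices to show that every deterministic $b$ satisfies
$$\mathbf E\|G(A\xi-b)\|_\nu^2\le C\sum_{s\ge1}e^{-cs}\Big(\|\bar G_s\|_{\rm op}\,b^\top L_\kappa^{-1}b+\sigma^2\omega\|\bar G_s\|_{\rm HS}^2\Big). \tag{16}$$
The noise is centred, so we bound the two contributions separately.

**Variance.** Let $G^{(z)}$ now denote $G$ with $\varepsilon_z$ set to zero. If $\varepsilon_z=1$, then $G_{yz}/\gamma=G^{(z)}_{yz}/(\gamma+G^{(z)}_{zz})$. Also $G^{(z)}_{zz}\ge1/(L_\kappa)_{zz}$ and $\mathbf E(G^{(z)}_{yz})^2\le2\mathbf EG_{yz}^2$. Therefore
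$$\mathbf E\|GA\xi\|_\nu^2\le2\sigma^2\omega\,\mathbf E\|G\|_{\rm HS}^2 .$$
By (14),
$$\mathbf E\|M_j\|^2_{\rm HS}\le\mathbf E\,\mathrm{Tr}(\nu M_j\nu D_{j+1})\le\alpha_{s_j}\|D_{j+1}\|_{\rm HS}^2 .$$
The norm $\|\cdot\|_{\rm HS}$ is monotone on positive semidefinite matrices. So (15), (13) and Cauchy–Schwarz with weights $2^{-j}$ give the second term of (16).

**Bias.** Let $\Theta_j$ be the least constant such that $\mathbf E\|G_jb\|_\nu^2\le\Theta_j^2\,b^\top D_jb$ for all deterministic $b$. Since $\|G_0b\|_\nu^2\le\|G_0\|_{\rm op}b^\top G_0b$, we have $\Theta_0^2\le\|D_0\|_{\rm op}$.

Fix $j<J$. Let $s,m,\eta,v,g,\psi,K,T$ refer to this scale, with $\kappa'=\kappa_{j+1}$. Normalise $b$ so that $b^\top D_{j+1}b=1$. The identity $G_{j+1}=G_j+\eta G_jvG_{j+1}$ and (4) give
$$G_{j+1}b=G_jb+\eta G_jv\varphi+\eta G_jvM_jb,\qquad\varphi=\sum_{k<m}T^kKb. \tag{17}$$

*First term.* Its root mean square norm is at most $\Theta_j$, because $D_j\preceq D_{j+1}$.

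*Second term.* Let $h=(L+\kappa_{j+1}+v)^{-1}b$, so that $\|h\|_v\le1$. Since $Kb=h-KAh$, inequality (7) gives
$$|Kb|\le h^+:=|h|+\sum_z\varepsilon_z|h_z|\psi_z .$$
The matrix $gv$ is a contraction for $\|\cdot\|_v$ by (F1). By (6), the sum over $z$ has mean $s\,gv|h|$, whose norm is at most $s$. Moreover,
$$\|\psi_z\|_v^2\le\sum_xv_x\psi_z(x)=\frac1{\gamma+g_{zz}},$$
so the total variance of the sum is at most $s$. Hence $\mathbf E\|h^+\|_v^2\le9s^2$. As $T\le gv$ entrywise,
$$|\varphi|\le\varphi^+:=\sum_{k<m}(gv)^kh^+,\qquad\mathbf E\|\varphi^+\|_v^2\le(39s^2)^2 .$$

The entries of $\varphi^+$ are non-negative and increase in the labels. The entries of $G_j$ are non-negative and decrease in them. Expand $\|G_jv\varphi^+\|_\nu^2$ and apply (F5) to each term. This shows that its mean does not decrease when $\varphi^+$ is replaced by an independent copy. Using the definition of $\Theta_j$, and then $D_j^{-1}\succeq\eta v$, we get
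$$\mathbf E\|\eta G_jv\varphi\|_\nu^2\le\Theta_j^2\,\mathbf E\,(\eta v\varphi^+)^\top D_j(\eta v\varphi^+)\le\Theta_j^2\,\eta\,\mathbf E\|\varphi^+\|_v^2\le(39\Theta_j/s)^2 .$$

*Third term.* By (3), it equals
$$G_{j+1}^{1/2}\,\eta B(I+\eta B)^{-1}\big(B(I+B)^{-1}\big)^mG_{j+1}^{1/2}b .$$
Its squared norm is therefore at most $\|G_{j+1}\|_{\rm op}\,b^\top M_jb$. By (13) and (14), the mean of this is at most $\alpha_s\|D_{j+1}\|_{\rm op}$.

Substituting the three bounds into (17) gives
$$\Theta_{j+1}\le(1+39/s_j)\,\Theta_j+\big(\alpha_{s_j}\|D_{j+1}\|_{\rm op}\big)^{1/2}.$$
The product of the factors $1+39/s_j$ is bounded. So (13) and Cauchy–Schwarz give $\Theta_J^2\le C\sum_se^{-cs}\|\bar G_s\|_{\rm op}$. Since $D_J=L_\kappa^{-1}$, this proves (16). ∎

### E.3 Consistency Threshold (Theorem 4)

Here $\|\bar G_s\|_{\rm op}=1/(\lambda+\Lambda_s)$, and the class is $\{f:f^\top L_\kappa f\le\lambda\}$. The upper bound is Theorem 3.

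For the lower bound, Jensen's inequality and $L_\kappa\succeq\lambda\nu$ give
$$\mathcal B\ge\sup_{f^\top L_\kappa f\le\lambda}\|(\mathbf EG)L_\kappa f\|_\nu^2=\lambda\,\|(\mathbf EG)L_\kappa(\mathbf EG)\|_{\rm op}\ge\lambda^2\|\mathbf EG\|_{\rm op}^2 .$$
Now apply Theorem 2. The equivalence follows from the two bounds and dominated convergence. ∎

### E.4 Basic Case (Theorem 1)

Take $\nu=\mathbf 1$. Let $R_{\max}$ be the resistance diameter, and put $\tau=1/(n(\gamma+R_{\max}))$.

If $S\ne\emptyset$, then $G_{xx}\le\gamma+R_{\max}$ for all $x$, so $\tau G\preceq I$. Let $G_*=(L+\tau I+A)^{-1}$. Since $G=(I+\tau G)G_*$,
$$\|\widehat f-f\|\le2\|G_*(A\xi-Lf)\| .$$
Apply (16) with $\kappa=\tau\mathbf 1$ and $b=Lf$. We have $b^\top L_\kappa^{-1}b\le\mathcal E(f)$. We also have $(L_\kappa)_{xx}\le2d_{\max}$, because $R_{\max}\ge1/d_{\max}$. The upper bound therefore follows once we show that
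$$\bar G_s\preceq4s^2(L+aI)^{-1}. \tag{18}$$

Fix $x$. The function $R(x,\cdot)$ changes by at most $1\le\rho$ along an edge. So for each integer $i\ge0$ with $4\rho i\le\max_yR(x,y)$, there is a vertex $y_i$ with $R(x,y_i)\in[4\rho i,4\rho i+\rho]$. The balls of radius $\rho$ around these vertices are disjoint, and each has $p$-mass at least one. It follows that $r_s(x)\le4\rho s$ for $s\le N$, and that $R_{\max}\le4\rho N$.

For $s\le N$ we thus have $q_s\ge a/(4s)$. For $s>N$ we have $\tau\ge a/(4N^2)\ge a/(4s^2)$. This proves (18).

For the converse, take $\kappa=t\mathbf 1$ with $t>0$. Since $q_1\le a'$, equation (1) and Theorem 2 give
$$f^\top\mathbf E(f-\widehat f)=(\lambda_k+t)\,f^\top(\mathbf EG)f\gtrsim\frac{\lambda_k+t}{\lambda_k+t+a'} .$$
Let $t\downarrow0$, and use $\mathbf E\|\widehat f-f\|\ge f^\top\mathbf E(f-\widehat f)$. ∎
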